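# Exact approximation power of two-layer neural networks on time-dependent reaction-diffusion equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Reaction-diffusion equations are standard test problems for neural network solvers, which usually fit one network in space and time together. Feng derived approximation guarantees for the Fisher-KPP equation, with two layers in one dimension and three layers in two, by reducing to the time-independent problem.

This paper determines how far such guarantees can be improved in space-time. For initial data of Hölder smoothness $s>0$ in $d$ dimensions, and for every smooth homogeneous or heterogeneous medium, two-layer ReLU networks reach uniform error $\epsilon$ at worst-case size $\epsilon^{-\kappa+o(1)}$, where
$$\kappa=\max\Big\{\frac ds,\ \frac{2(d+1)}{2s+1},\ \frac12\Big\}.$$
The lower bound allows arbitrary weights. For $s\le 2d$, three layers attain the exponent $d/s$, and no fixed depth does better.

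For Lipschitz data, the third layer therefore improves the exponent in one space dimension, from $4/3$ to $1$, and in no other dimension.

## 1 Introduction

The Fisher-KPP equation models a population that diffuses and grows logistically. In applications such as tumor growth, the initial density has limited smoothness, and the object of interest is its whole evolution $u(x,t)$.

Feng [1] approximates Fisher-KPP solutions with $O(1/\epsilon)$ neurons in two layers when $d=1$, and with a three-layer grid construction when $d=2$. That work handles time by appealing to a series of networks for time-independent problems. It closes by asking about higher dimensions, and whether width or depth can be reduced.

We answer these questions for a single network in $(x,t)$. The table gives the optimal exponent of $1/\epsilon$ for the two kinds of regularity used in [1].

| Initial data | Layers | $d=1$ | $d=2$ | $d=3$ |
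|---|---|---|---|---|
| Lipschitz | two | $4/3$ | $2$ | $3$ |
| Lipschitz | three or more | $1$ | $2$ | $3$ |
| Lipschitz gradient | two | $4/5$ | $6/5$ | $8/5$ |
| Lipschitz gradient | three or more | $1/2$ | $1$ | $3/2$ |

The gap is caused by diffusion. An initial oscillation of frequency $k$ has amplitude $k^{-s}$ and disappears after time $k^{-2}$. A neuron cannot make its kink disappear, because the kink travels at constant speed. We show that a two-layer network needs about $k^{d+1}$ neurons to cancel these traveling kinks to accuracy $k^{-s-1/2}$, although the oscillation has only $k^d$ degrees of freedom.

## 2 Related works

In 1993, Barron [2] obtained rates for two-layer networks by random sampling. In 1998, Petrushev [3] obtained $L^2$ rates by discretizing directions and then ridge profiles. Yang and Zhou [4] later showed that $O(\epsilon^{-m/a})$ neurons uniformly approximate a $C^a$ function of $m$ variables when $a<(m+3)/2$. Mao, Siegel and Xu [5] extended this to Sobolev spaces through the Radon transform. Our solutions are in general only $C^{s/2}$ in $(x,t)$, so this bound gives the exponent $2(d+1)/s$. VC-dimension arguments [6, 7] give the lower bound $d/s$. For $d=s=1$, these results leave the exponent between $1$ and $4$.

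Eldan and Shamir [8] and Safran and Shamir [9] separated two layers from three using radial targets. Maiale [10] recently gave a separation in fixed dimension for a norm budget rather than for size. Oskolkov [11] showed that freely chosen ridge directions are unexpectedly efficient for harmonic functions on a disc. Counting directions is thus delicate for functions concentrated near a boundary, and our lower bound counts individual hyperplanes.

For PDEs, the works [12, 13, 14] study representation and approximation under Barron-type assumptions. We know of no earlier matching two-layer bounds for parabolic equations with Hölder data.

The proofs borrow the linogram parametrization from tomography [15], Carleman's quenching functions [16], and Stein's moment kernel and Whitney's extension theorem [17, Ch. VI]. The lower bounds $d/s$ and $1/2$ are standard, and the three-layer construction is a routine localization. The new results are the lower bound $2(d+1)/(2s+1)$ and the matching two-layer upper bound for all $d$ and $s$.

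## 3 Problem Setup

### 3.1 Scale discretization

Put $m=d+1$, $\Omega=[-\frac12,\frac12]^d$ and $Q=\Omega\times[0,1]$. We use $\hat f(\xi)=\int f(z)e^{-i\xi\cdot z}dz$. Constants $c,C$ may depend on $d$, $s$, the equation, and auxiliary orders and exponents. They never depend on the solution, the network, $k$, $n$ or $\epsilon$.

Solutions will be split by scale. For $k\ge1$, a **$k$-block** is a smooth real function $F$ on $\mathbb R^d\times\mathbb R$ that vanishes for $x\notin[-1,1]^d$ and satisfies
$$|\partial_x^\alpha\partial_y^jF(x,y)|\le C_{\alpha,j,M}\,k^{|\alpha|}(1+|y|)^{-M}\qquad\text{for all }\alpha,j,M.$$

### 3.2 Neural Network Approximation Power Theorems

Let $\sigma(z)=\max(z,0)$. A two-layer network with $n$ neurons is
$$g(z)=a_0+\sum_{j=1}^n a_j\sigma(\omega_j\cdot z-\beta_j),\qquad|\omega_j|=1,$$
with arbitrary real $a_j,\beta_j$. An $\ell$-layer network has $\ell-1$ hidden ReLU layers. Its **size** is its number of nonzero weights and biases. For two layers, size and neuron count are comparable.

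The following three statements do not involve the equation. They are proved in the Appendix.

**Two-Layer Approximation Theorem.** *Let $F$ be a $k$-block and $k\le n$. There is a two-layer network $g$ with at most $n^{1+o(1)}$ neurons such that*
$$|F-g|\le n^{o(1)}(k^d/n)^{1/2}\min\{1,k^m/n\}^{3/2}\quad\text{on }\Omega\times\mathbb R.$$
*The $o(1)$ terms are uniform in $k$.*

**Three-Layer Approximation Theorem.** *Let $F$ be a $k$-block, $0<\eta\le1$ and $\gamma>0$. Some three-layer network of size at most $Ck^d\eta^{-1/2-\gamma}$ is uniformly within $C\eta$ of $F$.*

The third statement says that a test function concentrated near $y=0$ can be perturbed slightly so that it almost annihilates a given network.

**Two-Layer Obstruction Theorem.** *For $k=2,4,8,\dots$ there are complex Schwartz functions $\Gamma_k$ on $\mathbb R^d$, with $x_1$-frequencies in $[3k/4,5k/4]$, such that*
$$\|\Gamma_k\|_2\ge c,\qquad\|\partial^\alpha\Gamma_k\|_\infty\le C_\alpha k^{|\alpha|},\qquad\hat\Gamma_k(k)=1\ \text{ if }d=1,$$
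*and the following holds. Fix $0<\gamma<1/10$, let $k$ be large, and put $L=k^\gamma$. For every two-layer network $g(x,y)$ with $n\le k^mL^{-4m-4}$ neurons, there are Schwartz functions $G_0,G$, supported in $0\le y\le1$ and with $x_1$-frequencies in $[k/2,2k]$, such that:*

*(a) $G_0=0$ for $y>4/(kL)$, $\ \int G_0\,dy=\Gamma_k$, and $\|G_0\|_\infty\le CkL$;*

*(b) $\|G-G_0\|_2\le k^{1/2}/L$;*

*(c) for every $M$,*
$$\int_{\mathbb R^m\setminus Q}(|G_0|+|G|)\le C_Mk^{-M},\qquad\Big|\int_QgG\Big|\le C_Mk^{-M}\|g\|_{L^1(Q)}.$$

### 3.3 Reaction-Diffusion Equation

We consider the bounded solution of
$$\partial_tu=\nabla\cdot(D(x)\nabla u)+ru(1-u)\quad\text{in }\mathbb R^d\times(0,\infty),\qquad u(\cdot,0)=u_0.\tag{1}$$
The **homogeneous setting** has constant $D$, and the **heterogeneous setting** has variable $D$. Errors are measured on $Q$. There $u$ solves a Dirichlet problem with bounded data, so the lower bounds also apply to that formulation.

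### 3.4 Assumptions

- The medium is fixed: $r\ge0$, $\inf D>0$, and $D$ and all its derivatives are bounded.
- The data satisfy $0\le u_0\le1$. Hence $0\le u\le1$.
- The data satisfy $\|u_0\|_{C^s}\le1$. Writing $s=j+a$ with $j$ an integer and $0<a\le1$, this norm is the maximum of the sup norms of the derivatives of order at most $j$ and the $a$-Hölder seminorms of those of order $j$. The $C^0$ norm is the sup norm.

Let $\mathcal U^s$ be this class of solutions. Let $N_\ell(\epsilon)$ be the least $N$ such that every $u\in\mathcal U^s$ is within $\epsilon$, uniformly on $Q$, of an $\ell$-layer network of size at most $N$.

## 4 Theoretical Analysis of Neural Network's approximation power

Four lemmas connect the equation to the theorems of Section 3.2. Throughout, $u\in\mathcal U^s$.

**Lemma 1.** *We have $\|u(\cdot,t)\|_{C^s}\le C$, and all derivatives of $u$ are bounded for $t\ge1/2$. If $|\alpha|+2j\ge s$, then*
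$$|\partial_x^\alpha\partial_t^ju(x,t)|\le C\min(t,1)^{(s-|\alpha|-2j)/2}.$$

**Proof of Lemma 1.** The semigroup $S_t$ of $\nabla\cdot D\nabla$ satisfies the classical estimate
$$\|S_tf\|_{C^b}\le Ct^{-(b-a)/2}\|f\|_{C^a}\qquad(0\le a\le b,\ 0<t\le1).$$
See [18]; higher orders follow by differentiating the equation. Picard iteration solves (1) locally in $C^a$. Since $0\le u\le1$, we have $\|u(1-u)\|_{C^a}\le C\|u\|_{C^a}$. Duhamel's formula and Gronwall's inequality then give
$$\|u(t_0+t)\|_{C^b}\le Ct^{-(b-a)/2}\|u(t_0)\|_{C^a}\qquad(0<t\le1)$$
for $b=a$. A second use of Duhamel's formula gives this for $b\le a+1$, and iteration gives it for all $b\ge a$. Use $t_0=0$, $a=s$ for times up to $1$, and $a=0$ for later times.

By (1), $\partial_x^\alpha\partial_t^ju$ is a sum, with bounded coefficients, of products of spatial derivatives of $u$ of total order at most $b=|\alpha|+2j$. The interpolation inequality $\|\nabla^iu\|_\infty\le C\|u\|_{C^b}^{i/b}$ bounds each product by $C(1+\|u\|_{C^b})$. ∎

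**Lemma 2.** *There are $k$-blocks $F_k$ such that $u(x,t)=\sum_{k=1,2,4,\dots}k^{-s}F_k(x,k^2t)$ on $Q$.*

**Proof of Lemma 2.** Take a continuous, rapidly decreasing $\phi$ on $[1,\infty)$ with $\int\phi=1$ and $\int\theta^i\phi(\theta)d\theta=0$ for all integers $i\ge1$ [17, Ch. VI]. Set
$$u_k(x,t)=\int_1^\infty u(x,t+\theta k^{-2})\phi(\theta)\,d\theta\quad(k\ge1),\qquad u_{1/2}=0.$$
Then $u_k\to u$ on $Q$.

Let $k\ge2$ and $-\frac12k^{-2}\le t\le2$. Expand $\partial_x^\alpha\partial_t^ju$ in time about $t+k^{-2}$, with a remainder of order $M\ge s$. The Taylor polynomial contributes equally to $u_k$ and $u_{k/2}$. Lemma 1 bounds the remainder and gives
$$|\partial_x^\alpha\partial_t^j(u_k-u_{k/2})|\le Ck^{-2M}(t+k^{-2})^{(s-|\alpha|-2j-2M)/2}\le Ck^{|\alpha|+2j-s}(1+k^2|t|)^{s/2-M}.$$
The final bound also holds for $k=1$, by Lemma 1. To obtain $F_k$, multiply $k^s(u_k-u_{k/2})(x,y/k^2)$ by fixed smooth cutoffs in $x$, $y$ and $y/k^2$. Choose them to equal $1$ on $\Omega\times[0,k^2]$ and to restrict the support to $[-1,1]^d\times[-\frac12,2k^2]$. ∎

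**Lemma 3.** *With $\kappa$ as in the abstract, $N_2(\epsilon)\le\epsilon^{-\kappa-o(1)}$ and $N_3(\epsilon)\le\epsilon^{-\max\{d/s,1/2\}-o(1)}$.*

**Proof of Lemma 3.** Discard the blocks with $k>n^{1/d}$, at cost $Cn^{-s/d}$. Apply the Two-Layer Approximation Theorem to the other $O(\log n)$ blocks. Up to a factor $n^{o(1)}$, block $k$ contributes the error
$$k^{-s}(k^d/n)^{1/2}\min\{1,k^m/n\}^{3/2}.$$
This is a multiple of a power of $k$ on each side of $n^{1/m}$. Its maximum is therefore attained at $k=1$, $n^{1/m}$ or $n^{1/d}$. The values there are $n^{-2}$, $n^{-(s+1/2)/m}$ and $n^{-s/d}$, which proves the first claim.

For the second, keep the blocks with $k\le\epsilon^{-1/s}$ and apply the Three-Layer Approximation Theorem with $\eta=\epsilon k^s$. The total error is $O(\epsilon\log(1/\epsilon))$. The size is at most $C\epsilon^{-1/2-\gamma}\sum_kk^{d-s/2}$, and $\gamma>0$ is arbitrary. ∎

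**Lemma 4.** *Fix $c_1>0$ and $0<\gamma<1/10$. Suppose that $k$ is a sufficiently large power of $2$ and*
$$\Big|\int u_0\Gamma_k\,dx\Big|\ge c_1k^{-s}(\log k)^{-2}.\tag{2}$$
*Then every two-layer network with at most $k^{m-(4m+4)\gamma}$ neurons has uniform error at least $k^{-s-1/2-\gamma}$ on $Q$. If (2) holds for all large powers of $2$, then error $\epsilon$ requires at least $\epsilon^{-2m/(2s+1)+o(1)}$ neurons.*

**Proof of Lemma 4.** Let $P$ be the Fourier multiplier $\chi(\xi/k)$ in $x_1$, where $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ is even and equals $1$ on $[\frac12,2]$. Then $\|Pf\|_\infty\le Ck^{-M}\|\partial_1^Mf\|_\infty$ for all integers $M\ge0$. Fix $x$ and put $p(\theta)=k^sPu(x,\theta/k^2)$. Lemma 1 gives
$$|p^{(j)}(\theta)|\le C\theta^{(s-M-2j)/2}\qquad(M+2j\ge s,\ 0<\theta\le k^2).$$
Taking $M$ large shows that $|p(\theta)|\le C/\theta$ for $\theta\ge1$, and that all derivatives at $\theta=1$ are bounded. Let $\nu=\min(s,1)/2$. Taking $M=0$ and $j=\lceil s\rceil$ gives $|p^{(j)}|\le C\theta^{\nu-j}$ on $(0,1]$. Integrating $j-1$ times from $1$ gives $|p'|\le C\theta^{\nu-1}$ there.

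Now set $y=kt$ and $U(x,y)=u(x,y/k)$. We have shown that
$$\|PU\|_{L^2(Q)}\le Ck^{-s-1/2},\qquad|PU(x,y)-Pu_0(x)|\le Ck^{-s}(ky)^\nu\quad(0\le y\le1/k).\tag{3}$$
The rescaled network $g(x,y)$ has the same number of neurons. Take $G_0,G$ from the Obstruction Theorem. Their frequency support gives $\int UG=\int(PU)G$. Splitting $G=G_0+(G-G_0)$ and using (3) and (a)–(c), we get
$$\int_QUG=\int u_0\Gamma_k\,dx+O(k^{-s}L^{-\nu})+O(k^{-s}L^{-1}).$$
By (2), the first term dominates.

We may assume $\|U-g\|_{L^2(Q)}\le1$. Then $\|g\|_{L^1(Q)}\le2$, so $\int_QgG=O(k^{-M})$ for every $M$. Also $\|G\|_{L^2(Q)}\le C(kL)^{1/2}$ by (a) and (b). Cauchy–Schwarz gives
$$\|U-g\|_{L^2(Q)}\ge ck^{-s}(\log k)^{-2}(kL)^{-1/2}\ge k^{-s-1/2-\gamma}.\tag{4}$$
This bounds the uniform error from below. For the last claim, take the largest dyadic $k$ with $k^{-s-1/2-\gamma}>\epsilon$, and note that $\gamma$ is arbitrary. ∎

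### 4.1 Approximation of Fisher-KPP Equation

#### 4.1.1 Approximation on 1D Fisher-KPP Equation

One explicit solution shows that the fixed-time rate of [1] does not extend to space-time.

**Theorem 1.** *Let $d=1$, and let $u$ solve (1) with*
$$u_0(x)=\frac12+\frac14\sum_{j\ge1}\frac{\cos(2^jx)}{j^22^j}.$$
*For uniform error $\epsilon$:*

1. *each slice $u(\cdot,t)$ has a two-layer approximation on $\Omega$ of size $O(1/\epsilon)$;*
2. *$u$ has a three-layer approximation on $Q$ of size at most $\epsilon^{-1-o(1)}$;*
3. *the smallest two-layer approximation of $u$ on $Q$ has size $\epsilon^{-4/3+o(1)}$.*

**Proof of Theorem 1.** We have $u\in\mathcal U^1$. The slices are uniformly Lipschitz by Lemma 1, so linear interpolation gives part 1. Lemma 3 gives part 2 and the upper bound in part 3. For $k=2^j$, only the $j$-th cosine meets the spectrum of $\Gamma_k$. Hence $\int u_0\Gamma_k=1/(8j^2k)$, and Lemma 4 gives the lower bound. ∎

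*Note: A threshold unit is an $L^2(Q)$ limit of differences of two ReLU units. Since (4) is an $L^2$ bound, the lower bound also holds for the threshold networks used in [1].*

#### 4.1.2 Approximation on Fisher-KPP Equation in every dimension

**Theorem 2.** *For every $d\ge1$, every $s>0$ and every medium as in Section 3.4,*
$$\lim_{\epsilon\to0}\frac{\log N_2(\epsilon)}{\log(1/\epsilon)}=\max\Big\{\frac ds,\ \frac{2(d+1)}{2s+1},\ \frac12\Big\}.$$
*If $s\le2d$, then $N_\ell(\epsilon)=\epsilon^{-d/s+o(1)}$ for every fixed $\ell\ge3$. Two layers have the optimal fixed-depth exponent when $s\le d/2$, and are polynomially larger than three layers when $d/2<s<2d+3/2$.*

**Proof of Theorem 2.** Lemma 3 gives the upper bounds, since adding an identity layer costs $O(1)$ parameters. We prove three lower bounds.

*The exponent $2(d+1)/(2s+1)$.* Take
$$u_0=\frac12+c_0\sum_{k=2,4,\dots}k^{-s}(\log k)^{-2}\operatorname{Re}\Gamma_k.$$
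Since $\|\Gamma_k\|_{C^s}\le Ck^s$, this is admissible for small $c_0>0$. The $x_1$-spectra of the $\Gamma_k$ are positive and disjoint, so
$$\int u_0\Gamma_k=\tfrac12c_0k^{-s}(\log k)^{-2}\|\Gamma_k\|_2^2.$$
Lemma 4 applies.

*The exponent $d/s$, at every fixed depth.* Add to $1/2$ a grid of $K^d$ disjoint bumps of height $cK^{-s}$ with arbitrary signs. These data are admissible. If $\epsilon<cK^{-s}$, the approximating networks, thresholded at $1/2$, shatter $K^d$ points at $t=0$. Networks of size $N$ have at most $(2N)^{CN}$ architectures, each of VC dimension at most $C_\ell N\log N$ [7]. Sauer's lemma gives
$$2^{K^d}\le(2N)^{CN}(K^d+1)^{C_\ell N\log N}.$$
Hence $N\ge K^{d-o(1)}$.

*The exponent $1/2$.* Take $u_0=\frac12+c\sin(x_1+1)$. On the $x_1$-axis in $\Omega$, a network with $n$ neurons is affine on an interval of length $1/(n+1)$. There $|\partial_1^2u_0|$ is bounded below, so the error is at least $cn^{-2}$.

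The final sentence of the theorem follows by comparing these exponents with Lemma 3. ∎

## 5 Conclusions

The optimal two-layer exponent for the time-dependent Fisher-KPP equation depends on the dimension and the smoothness of the data, and is the same in all smooth media. Rough data are limited by their information content, and very smooth data by piecewise linearity. In between, the cost is set by the decay of the initial oscillations, and a third layer reduces it polynomially.

Several questions are not settled here:

1. Determine the factors hidden in $\epsilon^{o(1)}$.
2. Find the three-layer exponent for $s>2d$.
3. Decide whether the middle lower bound holds for smooth activations with unrestricted weights.

## Appendix

### A Proof of the Two-Layer Approximation Theorem

Errors of order $n^{-2}$ are within the claimed bound. Fix a small $\gamma>0$ and put $R=n^\gamma k$.

**Step 1: one band of time frequencies.** Let a tilde denote the Fourier transform in $y$. Take an even smooth $\varphi$, supported in $\frac12\le|\eta|\le2$, with $\sum_{\lambda\in2^{\mathbb Z}}\varphi(\eta/\lambda)=1$ for $\eta\neq0$. Split $F$ accordingly.

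After a dilation in $y$, piece $\lambda$ has transform $\lambda\tilde F(x,\lambda\eta)\varphi(\eta)$. It is therefore $\min(\lambda,1/\lambda)$ times a $k$-block. The pieces with $\lambda\notin[n^{-2},n^2]$ sum to $O(n^{-2})$, and $O(\log n)$ pieces remain. Dilations in $y$ preserve networks and the set $\Omega\times\mathbb R$. So we may assume that $\tilde F$ is supported in $\frac12\le|\eta|\le2$.

**Step 2: an exact ridge expansion.** For each $\eta$, expand $\tilde F(\cdot,\eta)$ in a Fourier series on the centered cube of side $2\pi/|\eta|\ge\pi$, which contains its support. Inverting in $\eta$ gives
$$F(x,y)=\sum_{v\in\mathbb Z^d}h_v(y+v\cdot x)\quad(x\in\Omega),\qquad\hat h_v(\eta)=\Big(\frac{|\eta|}{2\pi}\Big)^d\hat F(\eta v,\eta).$$
The $h_v$ are real. Parseval's identity gives
$$\sum_v\|h_v\|_{H^2}^2\le C\|F\|_2^2\le C.\tag{5}$$

The block estimates give $|\partial_\eta^i\hat h_v|\le C(1+|v|)^i(1+|v|/k)^{-M}$ for all $i,M$. Hence
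$$|h_v(b)|\le C_M(1+|v|/k)^{-M}(1+|b|/k)^{-M}.$$
At cost $O(n^{-2})$, we discard the terms with $|v|>R$ and smoothly cut off each remaining $h_v$ between $|b|=R$ and $|b|=2R$. The sum in (5) stays bounded.

**Step 3: hat functions.** Let $I_l$ be linear interpolation on $2^{-l}\mathbb Z$, and $I_{-1}=0$. For $l\ge0$, write
$$\sum_v\big((I_l-I_{l-1})h_v\big)(y+v\cdot x)=\sum_{i=1}^Ta_iH_i(x,y).$$
Each $H_i$ is a ridge hat function of height $1$, made of three neurons. There are $T\le CR^m2^l$ of them, and at most $CR^d$ are nonzero at any point.

For $l\ge1$, each coefficient is a multiple of a second difference. It is bounded by $C2^{-3l/2}$ times the $L^2$ norm of $h_v''$ on the support of its hat. For $l=0$, it is bounded by a local $H^1$ norm. Thus (5) gives $\|a\|_2\le C2^{-3l/2}$.

Keep in full the levels with $2^lk^m\le n$. They use $O(n^{1+m\gamma})$ neurons. Discard the levels with $2^l>n^2$, which by Cauchy–Schwarz sum to $O(R^{d/2}n^{-3})$.

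**Step 4: sampling.** In each of the other $O(\log n)$ levels, keep $H_i$ independently with probability
$$p_i=\min\{1,\ na_i^2/\|a\|_2^2+n/T\},$$
and give it the coefficient $a_i/p_i$. With probability at least $1/2$, at most $4n$ hats are kept. Whenever $p_i<1$,
$$a_i^2/p_i\le\|a\|_2^2/n,\qquad|a_i|/p_i\le\|a\|_2\sqrt T/n.$$
By Bernstein's inequality, outside an event of probability $n^{-M}$, the error at a given point is at most
$$C_M\log n\,\|a\|_2\Big(\sqrt{R^d/n}+\sqrt T/n\Big).$$
On $\Omega\times\mathbb R$, the error vanishes for $|y|>CR$ and has Lipschitz constant at most $n^C$. A union bound over a net of polynomial cardinality makes the estimate uniform. Some sample of at most $4n$ hats therefore has error at most
$$Cn^{m\gamma}(k^d/n)^{1/2}\Big(2^{-3l/2}+2^{-l}(k/n)^{1/2}\Big).$$

The sampled levels satisfy $2^l\ge\mu:=\max(1,n/k^m)$, and $k/n\le1/\mu$. Their errors sum to at most $Cn^{m\gamma}(k^d/n)^{1/2}\mu^{-3/2}$. Since $\gamma$ is arbitrary, the theorem follows. ∎

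### B Proof of the Three-Layer Approximation Theorem

Use a smooth partition of unity to split $F(x/k,y)$ into pieces supported in cubes $z_0+[-1,1]^m$, with $z_0\in\mathbb Z^m$. The pieces have uniformly bounded derivatives. Discarding those centered at $|y|>\eta^{-\gamma}$ costs $C\eta$ and leaves $O(k^d\eta^{-\gamma})$ pieces.

Expand a piece in a real Fourier series on $z_0+[-\pi,\pi]^m$. The amplitudes $c_v$ decrease faster than any power of $|v|$. Approximate the $v$-th wave to accuracy $\eta(1+|v|)^{-m-1}$, using zero if that suffices and linear interpolation otherwise. This takes at most $C(1+|v|)^{(m+3)/2}(|c_v|/\eta)^{1/2}$ neurons. Summing gives a two-layer network $g$ of size $O(\eta^{-1/2})$, with error $C\eta$ on the larger cube.

The $\ell^1$ distance $\varrho$ to the smaller cube is a sum of $2m$ neurons. For large $\Lambda$, the three-layer network
$$\sigma(g-\Lambda\varrho)-\sigma(-g-\Lambda\varrho)$$
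equals $g$ on the smaller cube and vanishes outside the larger one. Between them, it is bounded in absolute value by $|g|\le C\eta$. The larger cubes have bounded overlap, so the sum of these networks has the required size and error. ∎

### C Proof of the Two-Layer Obstruction Theorem

Identify the hyperplane $\{\omega\cdot z=\beta\}$ with $\pm(\omega,\beta)\in S^{m-1}\times\mathbb R$. Let $H_j$ be the hyperplane of the $j$-th neuron of $g$, and assume $n\ge2$.

The coefficients $a_j$ can be arbitrarily large even when $g$ is bounded. The next lemma shows that their smooth averages are polynomially bounded.

**Lemma 5.** *Let $0<\rho<1$. Let $\Psi$ be a $C^2$ function on hyperplanes, supported on those that contain a point of $Q$ at distance at least $\rho$ from $\partial Q$. Then*
$$\Big|\sum_ja_j\Psi(H_j)\Big|\le C(n/\rho)^C\|\Psi\|_{C^2}\|g\|_{L^1(Q)}.$$

**Proof of Lemma 5.** We may take $\Psi$ real. A partition of unity reduces to the case where its support has diameter $c\rho$, at the cost of a power of $\rho$.

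Choose a hyperplane in the support, and on it a point of $Q$ at distance at least $\rho$ from $\partial Q$. Use orthogonal coordinates $(z_1,z')$ centered at that point, with first axis normal to the hyperplane and unit length $\rho/(5m)$. The box $\mathcal B=[-4,4]\times[-1,1]^d$ then lies in $Q$. Up to an affine function and a function of $z'$ alone,
$$g=\sum_ja_j'\,\sigma(z_1-b_j-v_j\cdot z'),\qquad a_j'=\frac{\rho\,a_j}{5m\sqrt{1+|v_j|^2}}.$$
Put $p_j=(b_j,v_j)$ and merge repeated points. It suffices to prove
$$\Big|\sum_ja_j'\psi(p_j)\Big|\le n^C\|g\|_{L^1(\mathcal B)}\tag{6}$$
for $\psi$ supported in $\{|b|+\|v\|_1\le1\}$ with $\|\psi\|_{C^2}\le1$.

*Choice of lines.* Let $\theta=c_0n^{-2}$. Choose $z_0'$ uniformly in $[-\frac12,\frac12]^d$, and put $z_i'=z_0'+\frac\theta2e_i$ for $1\le i\le d$. Define $\pi_i(b,v)=b+v\cdot z_i'$ for $0\le i\le d$.

For fixed $p=(b,v)\ne0$, the event $|\pi_ip|<\theta|p|$ has probability at most $C\theta$. Indeed, it confines $z_0'$ to a slab of width $C\theta$ if $|v|\ge|p|/(4m)$, and it is empty otherwise. For small $c_0$, a union bound and Markov's inequality give a choice such that, for all $i,j,j'$,
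$$|\pi_i(p_j-p_{j'})|\ge\theta|p_j-p_{j'}|,\qquad|\pi_ip_j|\ge\theta|p_j|,\qquad\int_{-4}^4|g(z_1,z_i')|\,dz_1\le C\|g\|_{L^1(\mathcal B)}.\tag{7}$$
The forms $\pi_0,\dots,\pi_d$ are linear coordinates with condition number $O(1/\theta)$. Write $\partial_i$ for the corresponding partial derivatives.

*Interpolation of derivatives.* Let $i\ge1$. By (7), the data $\pi_ip_j\mapsto\partial_i\psi(p_j)$ are bounded and Lipschitz with constant $n^C$. They vanish outside $[-1,1]$. Extend them to a Lipschitz function supported in $[-2,2]$. Make its integral zero by adding a tent on a subinterval of length $1/n$ that contains no node. Its primitive $f_i$ is supported in $[-2,2]$ and satisfies
$$\|f_i''\|_\infty\le n^C,\qquad f_i'(\pi_ip_j)=\partial_i\psi(p_j).$$

*Interpolation of values.* The function $\psi_*=\psi-\sum_{i\ge1}f_i\circ\pi_i$ has $C^{1,1}$ norm at most $n^C$, and $\partial_i\psi_*(p_j)=0$ for $i\ge1$. Put $h=\pi_0(p_{j'}-p_j)$. Taylor's formula and (7) give
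$$|\psi_*(p_{j'})-\psi_*(p_j)-h\,\partial_0\psi_*(p_j)|\le n^Ch^2,\qquad|\partial_0\psi_*(p_{j'})-\partial_0\psi_*(p_j)|\le n^C|h|.$$
These are Whitney's conditions for a $C^{1,1}$ extension on the line. So there is $f_0$, of $C^{1,1}$ norm at most $n^C$, with $f_0(\pi_0p_j)=\psi_*(p_j)$ for all $j$.

If $\psi_*(p_j)\ne0$, then $|\pi_ip_j|\le2$ for some $i$. By (7), $|p_j|\le2/\theta$, and hence $|\pi_0p_j|\le3$. We may therefore cut $f_0$ off to $[-4,4]$ without changing its values at the nodes.

Now $\psi(p_j)=\sum_{i=0}^df_i(\pi_ip_j)$ for every $j$. Integrating by parts twice,
$$\sum_ja_j'\psi(p_j)=\sum_{i=0}^d\int g(z_1,z_i')f_i''(z_1)\,dz_1.$$
With (7), this proves (6). ∎

**Proof of the theorem.** A quantity is *negligible* if it is $O(k^{-M})$ for every $M$. A function of $p$ is *rapidly negligible* on a set if each of its derivatives is $O(k^{-M}(1+|p|)^{-M})$ there, for every $M$.

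**Step 1: prescribing hyperplane integrals.** Write $x=(x_1,x')$ and $z'=(x',y)$. Let $p=(b,v)$, with $v=(v',v_d)\in\mathbb R^d$, describe the hyperplane $x_1=b+v\cdot z'$. A tilde now denotes the Fourier transform in $x_1$.

Let $\psi(b,v)$ be a Schwartz function whose transform $\hat\psi(\xi,\zeta)$ has compact support in $\{k/2\le\xi\le2k\}$. Define $\Phi=\mathcal I\psi$ by
$$\tilde\Phi(\xi,z')=(\xi/2\pi)^d\,\hat\psi(\xi,\xi z').\tag{8}$$
Fourier inversion and Plancherel's theorem, with the substitution $\zeta=\xi z'$, give
$$\int\Phi(b+v\cdot z',z')\,dz'=\psi(b,v),\qquad\|\Phi\|_2\le Ck^{d/2}\|\psi\|_2,\tag{9}$$
$$\Phi(x_1,z')=(2\pi i)^{-d}\int\partial_b^d\psi(x_1-v\cdot z',v)\,dv.\tag{10}$$
By (8), $\Phi$ is supported in $y\ge0$ whenever $\psi$ has only nonnegative frequencies in $v_d$.

**Step 2: the unperturbed function.** Fix the following functions:

- $A_0\in C_c^\infty(-\frac1{16},\frac1{16})$ with $\int A_0=1$;
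- $\chi\in C_c^\infty(\frac34,\frac54)$, equal to $1$ near $1$;
- a nonzero $a\in C_c^\infty(\mathbb R^{d-1})$, supported in the ball of radius $\frac1{16}$;
- $B$ with $\hat B\in C_c^\infty(1,2)$ and $B(0)=1$.

Define
$$\hat A(\xi)=\hat A_0(\xi-k)\chi(\xi/k),\qquad\hat W(\zeta')=k^{-(d-1)/2}a(\zeta'/k)e^{-i|\zeta'|^2/(2k)},$$
$$\psi_0(b,v)=k^{-(d-1)/2}A(b)W(v')B(v_d/L).$$
For $d=1$, take $a=W=1$.

The difference $A-e^{ikb}A_0$ is rapidly negligible. Stationary phase gives $\|W\|_\infty\le C$, and integration by parts shows that $W$ is rapidly negligible for $|v'|\ge\frac18$. Thus $\|\psi_0\|_\infty\le Ck^{-(d-1)/2}$, and $\psi_0$ is rapidly negligible outside
$$Z=\{|b|\le\tfrac1{16},\ |v'|\le\tfrac18,\ |v_d|\le L^2\}.$$

Put $G_0=-k^{-2}\partial_1^2\mathcal I\psi_0$. By (8),
$$\tilde G_0(\xi,x',y)=\tilde\Gamma_k(\xi,x')\,\frac{\xi L}{2\pi}\hat B(\xi Ly),$$
where we define
$$\tilde\Gamma_k(\xi,x')=(2\pi)^{1-d}(\xi/k)^{d+1}\hat A(\xi)\,a(\xi x'/k)\,e^{-i\xi^2|x'|^2/(2k)}.$$
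The function $\Gamma_k$ depends on neither $\gamma$ nor $g$. Since $\|\hat A\|_1\le C$, $\|\hat A\|_2\ge c$ and $\hat A(k)=1$, these formulas give the stated properties of $\Gamma_k$ and property (a).

**Step 3: a multiplier that is small at every neuron.** Let
$$K(\tau)=2\int_0^1(1-\eta)e^{i\eta\tau}d\eta,\qquad J(\tau)=\operatorname{Re}K(\tau)=\Big(\frac{\sin(\tau/2)}{\tau/2}\Big)^2.$$
Put $\delta=L^4/k$. For each $H_j$ not parallel to the $x_1$-axis, let $p_j$ be its parameter, and choose a point of $\mathbb Z^m$ nearest to $p_j/\delta$. Let $E$ be the set of chosen points, so $|E|\le n$. Define
$$w(p)=\sum_{e\in E}w_0(p/\delta-e),\qquad w_0(b,v)=J(b)J(v_1)\cdots J(v_{d-1})K(v_d).$$
This function has four properties.

- Its spectrum lies in $[-1/\delta,1/\delta]^d\times[0,1/\delta]$.
- $\operatorname{Re}w\ge0$ everywhere, and $\operatorname{Re}w\ge J(1)^m$ within $\delta/2$ of any $p_j$.
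- $|w|\le C\log n$, because $J(\tau)\le C(1+|\tau|)^{-2}$ and $|K(\tau)|\le C(1+|\tau|)^{-1}$.
- $\|w\|_2^2\le Cn\delta^m$. This is Parseval's identity for the exponentials indexed by $E$, since $\hat w_0$ is bounded and supported in $[-\pi,\pi]^m$.

With $\lambda=\log^2k$ and $N=\lceil\log^4k\rceil$, set
$$q=\sum_{i=0}^N\frac{(-\lambda w)^i}{i!}.$$
Since $\operatorname{Re}w\ge0$ and $\lambda|w|\le C\log^3k$, Taylor's formula gives $|q-e^{-\lambda w}|\le2^{-N}\lambda|w|$ for large $k$. Consequently $|q|\le2$, $\ |q-1|\le2\lambda|w|$, and $q$ is negligible within $\delta/2$ of every $p_j$.

The spectrum of $q$ lies in $[-k/L^3,k/L^3]^d\times[0,k/L^3]$. In particular, $|\partial^\alpha q|\le2k^{|\alpha|}$.

**Step 4: the perturbed function.** Put $\psi=q\psi_0$, $\Phi=\mathcal I\psi$ and $G=-k^{-2}\partial_1^2\Phi$. The spectrum of $\psi$ lies in
$$k/2\le\xi\le2k,\qquad|\zeta'|\le k/8,\qquad1/L\le\zeta_d\le2k/L^3.$$
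By (9) and $n\delta^m\le L^{-4}$,
$$\|G-G_0\|_2\le Ck^{d/2}\|\psi_0\|_\infty\|q-1\|_2\le Ck^{1/2}\lambda L^{-2}.$$
This proves (b).

By (8), $\Phi$ is supported where $|x'|\le\frac14$ and $1/(2kL)\le y\le4/L^3$. For such $z'$ and for $(b,v)\in Z$, we have $|b+v\cdot z'|\le\frac18$. Since $\psi$ is rapidly negligible outside $Z$, formula (10) shows that $\Phi$ is rapidly negligible for $|x_1|\ge\frac14$. The same argument applies to $\mathcal I\psi_0$. This proves the first part of (c).

**Step 5: testing the network.** Let $\Phi_1=\chi_1(x_1)\Phi$, where $\chi_1$ is smooth, equals $1$ on $[-\frac14,\frac14]$ and is supported in $[-\frac13,\frac13]$. Then $\Phi-\Phi_1$ is rapidly negligible, and $\Phi_1$ is supported in $Q$ at distance at least $1/(2kL)$ from $\partial Q$. Moreover,
$$\int g\,\partial_1^2\Phi_1=\sum_ja_j\Psi_0(H_j),\qquad\Psi_0(H)=(\omega\cdot e_1)^2\int_H\Phi_1,$$
where $\omega$ is a unit normal of $H$.

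We claim that $\Psi_0$ is negligible at every $H$ within $k^{-4}$ of some $H_j$. We may assume that $H$ meets $Q$, and replace $\Phi_1$ by $\Phi$. If $\omega\cdot e_1=0$, there is nothing to prove. Otherwise (9) gives $\int_H\Phi=\sqrt{1+|v|^2}\,\psi(b,v)$, and there are two cases.

- If $|\omega\cdot e_1|\le2/k$, then $|v|\ge k/3$. So $(b,v)\notin Z$, and $\psi$ is rapidly negligible there.
- If $|\omega\cdot e_1|>2/k$, the map from hyperplanes to parameters is $Ck^2$-Lipschitz near $H$. Hence $|p-p_j|\le Ck^{-2}\le\delta/2$, and $q(p)$ is negligible.

This proves the claim.

Multiply $\Psi_0$ by a cutoff that equals $1$ at every $H_j$, is supported within $k^{-4}$ of these hyperplanes, and has $C^3$ norm at most $k^C$. The product $\Psi$ has negligible sup norm and $C^3$ norm at most $k^C$. By interpolation, $\|\Psi\|_{C^2}$ is negligible.

Lemma 5, with $\rho=1/(2kL)$ and $n\le k^m$, now gives
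$$\Big|\int g\,\partial_1^2\Phi_1\Big|\le C_Mk^{-M}\|g\|_{L^1(Q)}.$$
The integral of $g\,\partial_1^2(\Phi-\Phi_1)$ over $Q$ obeys the same bound. This proves the second part of (c). ∎
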